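# Sparsity versus Convergence Rate under the Concentrated Polyak-Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theory for AC/DC sparse training, due to Peste, Iofinova, Vladu and Alistarh, rests on a *concentrated Polyak-Łojasiewicz* (CPL) condition. Their main theorem states that stochastic iterative hard thresholding converges linearly using $O(\kappa^2k^*)$ nonzeros, where $\kappa$ is the condition number and $k^*$ is the sparsity of a minimizer. We determine what can be achieved under this condition. A soft-thresholding method converges with only $\lfloor4\kappa k^*\rfloor$ nonzeros, without assuming that a sparse minimizer exists. This threshold is optimal, including the constant 4. With $k\ge16\kappa k^*$ nonzeros and $T$ exact gradients, the error decays as $T^{-\Theta(k/(\kappa k^*))}$, and for large $k^*$ we prove a matching lower bound for all randomized algorithms. In particular, the linear rate of the original theorem is unattainable under its stated hypotheses. Under a growth condition that its proof uses implicitly, we recover that rate with $O(\kappa\log(2\kappa)\,k^*)$ nonzeros.

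## 1 Introduction

Sparse training seeks to minimize a loss while keeping most parameters at zero. Its theory is well developed for losses that are strongly convex along sparse directions. Neural network losses are non-convex and have many minimizers, so they call for other assumptions.

Peste et al. [1] proposed the CPL condition, which asks that the $k^*$ largest gradient entries control the suboptimality. Their Theorem 1 concerns functions that are CPL with parameter $\alpha$, are $\beta$-smooth along sparse directions, and have a $k^*$-sparse minimizer. Let $\kappa=\beta/\alpha$, let $\Delta$ be the initial suboptimality, and let $\sigma^2$ be the gradient variance. The theorem states that stochastic iterative hard thresholding (IHT) with $k=C\kappa^2k^*$ nonzeros reaches expected error $\epsilon+16\sigma^2/\alpha$ in $O(\kappa\ln(\Delta/\epsilon))$ iterations.

This leaves two questions. The first is whether the factor $\kappa^2$ can be reduced without convexity. The second concerns multiple minimizers. The proof in [1] bounds the distance to the *sparse* minimizer by the suboptimality, whereas CPL only bounds the distance to the *nearest* minimizer. It turns out that this distinction changes the achievable rate.

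**Contributions.** We answer both questions.

- Under weaker hypotheses than those of [1], we reduce the sparsity to $\lfloor4\kappa k^*\rfloor$. For every integer $L\ge1$, sparsity $16L\kappa k^*$ suffices to converge in $O(L\kappa(\Delta/\epsilon)^{1/(2L)})$ iterations. The error floor involves only the $k^*$ largest entries of the noise, which may be biased (Theorem 1).
- We show that the sparsity threshold is sharp, and that the exponent in this trade-off is optimal up to an absolute constant (Theorem 2). Hence no algorithm satisfies the conclusion of [1, Theorem 1] under its stated hypotheses.
- Under the growth condition used in the proof of [1], we obtain its iteration count and error floor with $O(\kappa\log(2\kappa)\,k^*)$ nonzeros, still without convexity (Theorem 3).

## 2 Related Work

Under *restricted strong convexity*, IHT [2] converges with $O(\kappa^2k^*)$ nonzeros [3]. Other thresholding operators [4] and adaptive regularization [5, 6] reduce this to $O(\kappa k^*)$. Lin, Mirrokni and Woodruff [7] show, under a Small-Set Expansion hypothesis, that polynomial-time algorithms cannot lower the exponent of $\kappa$. The upper bounds compare the iterate with a fixed sparse vector through strong convexity, so they do not extend to CPL functions.

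Under *PL-type conditions*, greedy coordinate descent converges linearly [8]. As in forward selection [9], counting the coordinates it touches gives sparsity $O(\kappa k^*\ln(\Delta/\epsilon))$, which grows with the accuracy. This is the case $L\approx\ln(\Delta/\epsilon)$ of Theorem 1. The only accuracy-independent claims we know of under CPL are that of [1] and its adaptation to compressed gradients [10]. Without a sparsity constraint, the complexity under PL is $\Theta(\kappa\ln(\Delta/\epsilon))$ [11].

Several of our tools have precedents. Soft thresholding to a fixed sparsity was studied by Liu and Barber [4], who showed that it can fail with full gradient steps of size $1/\beta$. Our potential is a square-root Lasso objective [12]. Theorem 3 uses the grow-and-prune pattern of CoSaMP [13], and its sparsity resembles Zhang's bound for orthogonal matching pursuit on convex losses [14]. Our lower bound uses the zero-chain principle of Carmon et al. [15] and the path-hiding idea of Hirsch, Papadimitriou and Vavasis [16].

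## 3 Anchored Soft Thresholding

### 3.1 Background and Assumptions

Let $f:\mathbb R^N\to\mathbb R$ be differentiable, with $f^*=\inf f>-\infty$ and $\Delta=f(\theta_0)-f^*$. The operator $T_s$ keeps the $s$ entries of largest magnitude. Note that $\|T_s(\cdot)\|$ is a norm. Stochastic IHT is the update $\theta\leftarrow T_k(\theta-\eta g)$, where $g$ estimates $\nabla f(\theta)$.

A small example shows the difficulty. The function $f(\theta)=\frac12(\theta_1-1)^2$ satisfies the hypotheses of [1] with $k^*=1$. Any point whose first coordinate is zero, and which has exactly $k$ nonzero entries, all larger than $\eta$, is a suboptimal fixed point of IHT. Thus [1, Theorem 1] fails as stated. Theorem 2 below shows that changing the initialization or the algorithm cannot repair it.

**The Method.** Let $\mathcal S_m(d)_i=\operatorname{sign}(d_i)\max\{|d_i|-\lambda,0\}$, where $\lambda$ is the $(m+1)$-st largest magnitude in $d$, or zero if $N\le m$. The result is $m$-sparse. We apply this operator to the displacement from an anchor, which moves once per phase.

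> **Algorithm 1: Anchored Soft Thresholding**
>
> Set $a=\theta_0$. Repeat the following phase $L$ times, then return $a$.
>
> 1. Set $d_0=0$. For $t=0,\dots,n-1$, draw a gradient estimate $g_t$ at $a+d_t$ and set
> $$d_{t+1}=\mathcal S_m\big(d_t-\eta T_r(g_t)\big),\qquad G_t=\|T_r(g_t)\|.$$
> 2. Let $\bar G$ be the mean of the $G_t$. Choose $\hat t$ uniformly among the indices with $G_t\le2\bar G$, and set $a\leftarrow a+d_{\hat t}$.

**Analytical Assumptions.** Let $\beta\ge\alpha>0$ and $\kappa=\beta/\alpha$.

1) *Noise level $\sigma_s$:* given the past, the estimate $g$ at $\theta$ satisfies $\mathbb E\|T_s(g-\nabla f(\theta))\|^2\le\sigma_s^2$.

2) *$(t,\beta)$-smoothness:* $f(\theta+\delta)\le f(\theta)+\langle\nabla f(\theta),\delta\rangle+\frac\beta2\|\delta\|^2$ for all $\theta$ and all $t$-sparse $\delta$.

3) *$(r,\alpha)$-CPL:* $\|T_r(\nabla f(\theta))\|^2\ge\frac\alpha2(f(\theta)-f^*)$ for all $\theta$.

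The setting of [1] has $r=k^*$. The square in Assumption 3 is missing from the displayed definition in [1], but is used in its proofs. Variance $\sigma^2$ implies Assumption 1 with $\sigma_s=\sigma$. For isotropic Gaussian noise one can take the smaller value $\sigma_s^2=O(\sigma^2\frac sN\ln\frac{eN}s)$.

Our main result is the following.

**Theorem 1.** *Let $m$ be an integer with $m+1>4\kappa r$, and put*
$$\zeta=\tfrac12\Big(1-\sqrt{4\kappa r/(m+1)}\Big).$$
*Suppose that $f$ is $(m+r,\beta)$-smooth and $(r,\alpha)$-CPL, and that the noise level is $\sigma_r$. Run Algorithm 1 with $\eta=\zeta/\beta$ and $n\ge16\kappa/\zeta^2$. Then all query points and the output $\theta$ differ from $\theta_0$ in at most $Lm$ coordinates, and*
$$\sqrt{\mathbb E[f(\theta)-f^*]}\le\Big(\frac{8\kappa}{\zeta^2n}\Big)^L\sqrt\Delta+\frac{10\,\sigma_r}{\zeta^2\sqrt\alpha}.$$
*In particular, let $\theta_0=0$, $m=\lfloor16\kappa r\rfloor$ and $0<\epsilon\le\Delta$. Then $O(L\kappa(\Delta/\epsilon)^{1/(2L)})$ iterations give*
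$$\|\theta\|_0\le16L\kappa r,\qquad\mathbb E[f(\theta)-f^*]\le\epsilon+O(\sigma_r^2/\alpha).$$

Taking $L=1$ gives convergence at sparsity $m=\lfloor4\kappa r\rfloor$. The proof also shows that a minimizer of this sparsity *exists*. The constant in the error floor exceeds 16; for unbiased gradients, a mini-batch of constant size brings the floor below $16\sigma^2/\alpha$.

### 3.2 Optimality

Let $\mathcal F$ be the class of $C^\infty$ functions, in any dimension, that have a $\beta$-Lipschitz gradient, are $(r,\alpha)$-CPL, and have an $r$-sparse minimizer. These satisfy all the hypotheses of [1, Theorem 1] with $k^*=r$.

A *$(T,k)$-algorithm* is a randomized procedure that makes $T$ adaptive queries anywhere in $\mathbb R^N$, receives exact values and gradients, and returns a $k$-sparse point $\theta$. It may know $N,r,\alpha,\beta$ and $f^*$. Here $\Delta=f(0)-f^*$.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. In each case below, for every $(T,k)$-algorithm there is an $f\in\mathcal F$ with $\Delta>0$ on which the stated bound holds with probability at least $1/2$.*

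*(a) If $r\le k$ and $k+1<4\kappa r$, then $f(\theta)-f^*\ge\Delta/(k+1)$, however large $T$ is.*

*(b) If $T,r\ge2$, $\kappa\ge C_0$, $\kappa r\ge T^{C_0}$ and $\kappa r\le k\le T\kappa r$, then*
$$f(\theta)-f^*\ge T^{-C_0k/(\kappa r)}\,\Delta.$$

**Corollary 1.** *Let $r\ge2$, $\kappa\ge C_0$, $k\ge16\kappa r$ and $(16k/r)^2\le T\le(\kappa r)^{1/C_0}$. The minimax value of $\mathbb E[f(\theta)-f^*]/\Delta$, over $(T,k)$-algorithms and $f\in\mathcal F$, is $T^{-\Theta(k/(\kappa r))}$.*

The lower bound is Theorem 2(b). For the upper bound, apply Theorem 1 with $m=\lfloor16\kappa r\rfloor$, $L=\lfloor k/(16\kappa r)\rfloor$ and $n=\lfloor T/L\rfloor$. Then $8\kappa/(\zeta^2n)\le16k/(rT)\le T^{-1/2}$, so the error is at most $T^{-L}\Delta$.

Now fix $\kappa\ge C_0$ and any ratio $k/k^*\ge\kappa$, such as $C\kappa^2$. The statement in [1] would give error $e^{-\Omega(T/\kappa)}\Delta$ uniformly in $k^*$. Theorem 2(b) rules this out once $T$, and then $k^*$, are large.

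### 3.3 Linear Convergence under a Growth Condition

A linear rate at fixed sparsity therefore needs another hypothesis. Let $\theta^*$ be a $k^*$-sparse minimizer, and suppose that every $k$-sparse $\theta$ satisfies the following.

4) $\|\nabla f(\theta)_{\operatorname{supp}(\theta)\cup R}\|^2\ge\frac\alpha2(f(\theta)-f^*)$ for some set $R$ of at most $k^*$ coordinates.

5) $f(\theta)-f^*\ge\frac\alpha8\|\theta-\theta^*\|^2$.

Assumption 4 is weaker than $(k^*,\alpha)$-CPL, and Assumption 5 is the inequality used in the proof of [1]. Both follow from restricted strong convexity, and neither requires convexity.

A *growth step* is $\theta\leftarrow\theta-g_W/\beta$, where $W$ consists of $\operatorname{supp}(\theta)$ and the positions of the $k^*$ largest magnitudes of $g$ outside it. A *round* applies $T_{k^*}$ and then takes $n$ growth steps.

**Theorem 3.** *Let $n=\lceil16\kappa\ln(16\kappa)\rceil$ and $k=(n+1)k^*$. Suppose that $f$ is $(k,\beta)$-smooth, that Assumptions 4 and 5 hold, and that the noise level is $\sigma_k$. Start from a $k^*$-sparse $\theta_0$, and let $0<\epsilon\le\Delta/2$. Then repeated rounds keep all iterates $k$-sparse, and within $O(\kappa\ln(\Delta/\epsilon))$ growth steps they reach*
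$$\mathbb E[f(\theta)-f^*]\le\epsilon+13\sigma_k^2/\alpha.$$

**Discussion.** Replacing CPL by Assumption 4 matters, because simply adding Assumption 5 to the hypotheses of [1] forces $N\le4\kappa k^*$. Otherwise, let $m=\lfloor4\kappa k^*\rfloor$ and add 1 to $m+1$ coordinates of $\theta^*$. Started there with exact gradients, Theorem 1 produces $10\kappa k^*$-sparse points of arbitrarily small error. Each leaves one of the perturbed coordinates unchanged, which contradicts Assumption 5.

## 4 Conclusion, Limitations, and Future Work

Under the CPL condition, convergence becomes possible at sparsity $4\kappa k^*$. Each further constant multiple of $\kappa k^*$ gains one more power of $T$, and no algorithm does better in general. With growth around the sparse minimizer, linear convergence holds at sparsity nearly linear in $\kappa$.

The exponents in Corollary 1 match only up to a constant. The rate lower bound needs $\kappa k^*$ to be polynomially large in $T$, so it leaves open the asymptotic rate for fixed $\kappa$ and $k^*$. We do not know whether the logarithm in the sparsity of Theorem 3 is necessary. We have not evaluated the methods on neural networks.

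# Appendices

## A Convergence Proofs

### A.1 Overview

Write $D(\theta)=f(\theta)-f^*$. For Theorem 1 we track a combination of $\sqrt D$ and the $\ell_1$ distance to the anchor. A top-$r$ step reduces $\sqrt D$ at little $\ell_1$ cost, since it touches few coordinates. Soft thresholding reduces the $\ell_1$ distance at little cost in $\sqrt D$, since it is spread over more than $m$ coordinates. When $m+1>4\kappa r$, a single weighting makes both operations favorable.

### A.2 Anchored Soft Thresholding under the CPL Condition

We start with two lemmas.

**Lemma 1.** *If $f$ is $(t,\beta)$-smooth and $\|\delta\|_0\le t$, then $\sqrt{D(\theta+\delta)}\le\sqrt{D(\theta)}+\sqrt{\beta/2}\,\|\delta\|$.*

*Proof.* Let $S=\operatorname{supp}(\delta)$. Smoothness along $-\nabla f(\theta)_S/\beta$ gives $\|\nabla f(\theta)_S\|^2\le2\beta D(\theta)$. Hence $D(\theta+\delta)\le D(\theta)+\sqrt{2\beta D(\theta)}\|\delta\|+\frac\beta2\|\delta\|^2$, which is the square of the claimed bound. ∎

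**Lemma 2.** *If $\delta=d-\mathcal S_m(d)$, then $\|\mathcal S_m(d)\|_1=\|d\|_1-\|\delta\|_1$ and $\|\delta\|\le\|\delta\|_1/\sqrt{m+1}$.*

*Proof.* We have $|\delta_i|=\min\{|d_i|,\lambda\}$, which gives the identity. Also $\|\delta\|_1\ge(m+1)\lambda$, so $\|\delta\|^2\le\lambda\|\delta\|_1\le\|\delta\|_1^2/(m+1)$. ∎

*Proof of Theorem 1.* Each phase changes at most $m$ coordinates, which gives the sparsity claim. Fix a phase with anchor $a$, and fix a realization of the noise. For $\nu>0$ define
$$h(\theta)=\sqrt{\tfrac\alpha2D(\theta)+\nu^2},\qquad\gamma=\frac12\sqrt{\frac{\alpha\beta}{m+1}},\qquad\Phi(d)=h(a+d)+\gamma\|d\|_1.$$
By Lemma 1, an $(m+r)$-sparse displacement $\delta$ increases $h$ by at most $\frac12\sqrt{\alpha\beta}\|\delta\|$. Lemma 2 then gives
$$\Phi(\mathcal S_m(d))\le\Phi(d)\qquad\text{whenever }\|d\|_0\le m+r.\tag{1}$$

Consider step $t$. Put $\theta=a+d_t$, $u=T_r(g_t)$ and $e_t=\|T_r(g_t-\nabla f(\theta))\|$. Since $\langle\nabla f(\theta),u\rangle\ge G_t^2-e_tG_t$ and $\beta\eta=\zeta$,
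$$f(\theta-\eta u)-f(\theta)\le\eta\Big(-G_t^2+e_tG_t+\frac\zeta2G_t^2\Big)\le\eta\Big(-(1-\zeta)G_t^2+\frac{e_t^2}{2\zeta}\Big).$$
CPL gives $\nu\le h(\theta)\le G_t+e_t+\nu$. Therefore $G_t^2/h(\theta)\ge2G_t-h(\theta)\ge G_t-e_t-\nu$. By concavity of the square root,
$$h(\theta-\eta u)-h(\theta)\le\frac{\alpha\,(f(\theta-\eta u)-f(\theta))}{4h(\theta)}\le\frac{\alpha\eta}4\Big(-(1-\zeta)G_t+e_t+\nu+\frac{e_t^2}{2\zeta\nu}\Big).$$
The $\ell_1$ term grows by at most $\gamma\eta\sqrt r\,G_t=\frac{\alpha\eta}4(1-2\zeta)G_t$. Combining these bounds with (1),
$$\Phi(d_{t+1})-\Phi(d_t)\le\frac{\alpha\eta}4\Big(-\zeta G_t+e_t+\nu+\frac{e_t^2}{2\zeta\nu}\Big).\tag{2}$$

Sum (2) over $t$, using $\Phi(d_n)\ge\nu$ and $\Phi(0)\le\nu+\sqrt{\alpha D(a)/2}$. The result holds for every realization and every $\nu>0$. We may therefore let $\nu$ decrease to $\bar e=(\frac1n\sum_te_t^2)^{1/2}$. Since $\zeta\le1/2$, this gives
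$$\bar G\le\frac{4\kappa}{\zeta^2n}\sqrt{\frac{\alpha D(a)}2}+\frac{3\bar e}{2\zeta^2}.$$
Let $\rho=8\kappa/(\zeta^2n)\le1/2$. By CPL, the new anchor $a'$ satisfies
$$\sqrt{D(a')}\le\sqrt{2/\alpha}\,(2\bar G+e_{\hat t})\le\rho\sqrt{D(a)}+\sqrt{2/\alpha}\,\big(3\bar e/\zeta^2+e_{\hat t}\big).$$
At least half of the indices have $G_t\le2\bar G$, so $\mathbb Ee_{\hat t}^2\le2\,\mathbb E\bar e^2\le2\sigma_r^2$. Minkowski's inequality yields
$$\sqrt{\mathbb ED(a')}\le\rho\sqrt{\mathbb ED(a)}+\frac{5\sigma_r}{\zeta^2\sqrt\alpha}.$$
Iterating over the $L$ phases proves the main bound. For the last claim, note that $\zeta\ge1/4$ and take $n=\lceil256\kappa(\Delta/\epsilon)^{1/(2L)}\rceil$. ∎

To obtain a sparse minimizer, run one infinite phase from $a=0$ with exact gradients, and let $\nu\to0$ in (2). The iterates stay bounded and $\sum_tG_t<\infty$. By CPL, every limit point is an $m$-sparse minimizer.

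### A.3 Linear Convergence under a Growth Condition

*Proof of Theorem 3.* Each growth step adds at most $k^*$ coordinates, so $|W|\le k$ throughout. Let $\xi=g-\nabla f(\theta)$ and $e=\|T_k(\xi)\|$. By smoothness, the next iterate $\theta'$ satisfies
$$D(\theta')\le D(\theta)-\frac1{2\beta}\|\nabla f(\theta)_W\|^2+\frac{e^2}{2\beta}.$$
Let $W^*=\operatorname{supp}(\theta)\cup R$ be the set in Assumption 4. The choice of $W$ gives $\|g_{W^*\setminus W}\|\le\|g_{W\setminus W^*}\|$. These two sets are disjoint and have at most $2k^*\le k$ elements in total. Hence
$$\|\nabla f(\theta)_{W^*\setminus W}\|\le\|\nabla f(\theta)_{W\setminus W^*}\|+\sqrt2\,e.$$
It follows that $\frac\alpha2D(\theta)\le2\|\nabla f(\theta)_W\|^2+4e^2$, and so
$$D(\theta')\le\Big(1-\frac1{8\kappa}\Big)D(\theta)+\frac{3e^2}{2\beta}.$$
Thus $j\le n$ growth steps multiply the expected error by at most $\exp(-j/(8\kappa))$ and add at most $12\sigma_k^2/\alpha$.

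For pruning, we have $\|T_{k^*}(\theta)-\theta^*\|\le2\|\theta-\theta^*\|$ and $\nabla f(\theta^*)=0$. Smoothness and Assumption 5 give $D(T_{k^*}(\theta))\le16\kappa D(\theta)$. By the choice of $n$, after $j$ rounds
$$\mathbb ED\le(16\kappa)^{-j}\Delta+\tfrac{16}{15}\cdot12\sigma_k^2/\alpha.$$
If $\Delta/\epsilon>16\kappa$, take $j=\lceil\ln(\Delta/\epsilon)/\ln(16\kappa)\rceil$. Otherwise stop after $\lceil8\kappa\ln(\Delta/\epsilon)\rceil$ steps of the first round, whose pruning leaves $\theta_0$ unchanged. ∎

## B Lower Bound Proofs

### B.1 Overview

Local notation in this appendix is independent of Appendix A. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$, vanishes outside $(-2,2)$, and is non-increasing on $[0,\infty)$. Here "smooth" means $C^\infty$. The symbol $D^e$ denotes the $e$-th derivative in all arguments, measured in operator norm. The letters $C,c$ denote positive absolute constants that may change between occurrences. Since $f$ can be rescaled, it suffices to control the ratio $\beta/\alpha$.

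**Intuition.** The function for part (b) has $L$ levels, whose scales decrease by a factor polynomial in $T$. To pass a level, an algorithm must either solve a hidden planar fixed-point problem or spend $\Omega(\kappa r)$ new nonzeros.

Composing levels directly could spread the gradient over all of them and destroy CPL. Each level therefore includes a bounded function with a large gradient, which keeps a constant share of the gradient in the last two active levels. A bounded function must have points of small gradient. We hide these points, and switch off all finer levels near them.

### B.2 The Sparsity Threshold

*Proof of Theorem 2(a).* Let $n=k+1$, and write $\theta=(x,t)\in\mathbb R^n\times\mathbb R$. For $Z>2R$, put $\theta^*=(0,Z)$ and
$$H(\theta)=x-\mathbf 1+\chi(\|\theta-\theta^*\|/R)\,\mathbf 1,\qquad f=\tfrac12\|H\|^2.$$
Then $\theta^*$ is a 1-sparse minimizer and $\Delta=n/2$. As $R\to\infty$, we have $DH=[I\ \ 0]+o(1)$ and $\|H\|\|D^2H\|=o(1)$, uniformly in $\theta$ and $Z$. So $\nabla f$ is $(1+o(1))$-Lipschitz and $f$ is $(r,4r/n-o(1))$-CPL. Since $n<4\kappa r$, the ratio of these constants is below $\kappa$ for large $R$. Fix such an $R$.

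Run the algorithm on $\frac12\|x-\mathbf 1\|^2$. With probability at least $1/2$, its queries and output lie in some fixed ball. For large $Z$, this quadratic agrees with $f$ on a neighborhood of that ball. A $k$-sparse output in the ball has some $x_i=0$, so its error is at least $1/2=\Delta/n$. ∎

### B.3 The Convergence Rate

Let $M=2^d$ be sufficiently large, and set
$$B=\lceil1+48\|\chi'\|_\infty\rceil,\qquad\ell_i=B^i,\qquad Q=M^{14}\ell_d,\qquad q=Q^6.$$
Thus $Q\le M^C$. Let $p\ge Mq$ be a multiple of 4. The variable $\omega>0$ will describe a resolution, and $\bar\omega=\max\{1,\omega\}$.

Let $\varphi(t)=\int_0^t\chi(s/2)\,ds$, and define $\Pi(x)=\varphi(\|x\|)\,x/\|x\|$ on $\mathbb R^2$. The map $\Pi$ is the identity on the disk of radius 2. It satisfies $\|\Pi\|\le4$, $0\preceq D\Pi\preceq I$ and $\|D^2\Pi\|\le C$.

We use three building blocks, constructed in Section B.4. Apart from the probability bounds, their properties hold for every outcome of the randomness.

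**Lemma 3 (Hidden critical points).** *There are smooth functions $\psi(w,\omega)\in\mathbb R$ and $b(w)\in[0,1]$ of $w\in\mathbb R^{Mq}$, and open sets $U_1,\dots,U_M$, built from independent random variables $\vartheta_1,\dots,\vartheta_M$, with the following properties.*

*(i) $\psi$ vanishes for $\omega\ge2\ell_d$ and is independent of $\omega$ for $\omega\le1$. Moreover,*
$$|\psi|\le C\ell_d,\quad\|\nabla_w\psi\|\le Cd,\quad|\partial_\omega\psi|\le C,\quad\|D^2\psi\|\le C/\bar\omega,\quad\|D^3\psi\|\le C/\bar\omega^2,$$
*and $\|Db\|,\|D^2b\|\le C$.*

*(ii) If $\omega\le1$ and $b(w)<1$, then $\|\nabla_w\psi\|\ge1/5$.*

*(iii) For $w\in U_t$, we have $b=0$, and $\psi$ agrees with a function built from $\vartheta_1,\dots,\vartheta_t$ alone. For fixed $w$, the event $w\notin U_t$ depends only on $\vartheta_t,\dots,\vartheta_M$ and has probability at most $C/M^3$.*

**Lemma 4 (Hidden fixed points).** *There are a smooth map $A:\mathbb R^2\to\mathbb R^2$ and open sets $V_1,\dots,V_M$, built from independent random variables $\gamma_1,\dots,\gamma_M$, with the following properties.*

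*(i) $\|DA-I\|,\|D^2A\|\le C/M$.*

*(ii) If $x\in V_t$, then $\|x-\Pi(A(x))\|\ge M^{-13}$.*

*(iii) On $V_t$, the map $A$ agrees with a map built from $\gamma_1,\dots,\gamma_t$ alone. For fixed $x$, the event $x\notin V_t$ depends only on $\gamma_t,\dots,\gamma_M$ and has probability at most $8/M^3$.*

**Lemma 5 (Trimmed mean).** *There is a smooth function $\tau(z,\omega)$ of $z\in\mathbb R^p$, independent of $\omega$ for $\omega\le1$, with $\|\nabla_z\tau\|\ge1$, $\|D\tau\|\le C$ and $\|D^2\tau\|\le C/\bar\omega$. If $\omega\le1$ and $\|z\|_0\le p/4$, then $|\tau|\le C$.*

**One Level.** Let $K\ge2$ be a constant to be fixed later, and let $\mu=c_0/K$ for a small absolute constant $c_0\le1$. Until $K$ is fixed, $C$ and $c$ do not depend on it, while $C_K$ may. We take $M$ large in terms of $K$.

For $x\in\mathbb R^2$, $z=(z^1,z^2)\in(\mathbb R^p)^2$ and $w=(w^1,w^2)\in(\mathbb R^{Mq})^2$, define $F(x,z,w,\omega)\in\mathbb R^2$ by
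$$y=x-Q\,\chi(\omega/Q)\,\Pi\Big(A(x/Q)+Q^{-1}\big(\tau(z^1,\omega),\tau(z^2,\omega)\big)\Big),$$
$$F_i=\frac{y_i+\psi(w^i,\omega)}{a_i},\qquad a_i=\sqrt{1+\mu^2\|\nabla_w\psi(w^i,\omega)\|^2}\qquad(i=1,2).$$
Then $F=x$ for $\omega\ge2Q$, and $F$ is independent of $\omega$ for $\omega\le1$. Since $1\le a_i\le Cd$, we always have
$$\|y-x\|\le4Q,\qquad\|y\|\le Cd\|F\|+C\ell_d,\qquad\|F\|\le\|x\|+5Q.\tag{3}$$

**Lemma 6.** *Suppose that $\omega\le2Q$ and $\|F\|\le K\bar\omega$, and let $\xi\in\mathbb R^2$.*

*(i) $\|\partial_\omega F\|\le C$, $\|D_xF\|\le2$, $\|DF\|\le C/\mu$ and $\|D^2F\|\le C/\bar\omega$.*

*(ii) $\|\xi\|\le3\big(\|D_xF^\top\xi\|+\|D_zF^\top\xi\|+\|D_wF^\top\xi\|\big)$.*

*(iii) If also $\omega\le1$ and $b(w^1),b(w^2)<1$, then $\|D_xF\|\le1-\mu^2/100$ and $\|D_wF^\top\xi\|\ge\|\xi\|/12$.*

*Proof.* The argument of $\Pi$ has first derivative at most $C/Q$ and second derivative at most $C/(Q\bar\omega)$. Hence $\|Dy\|\le C$ and $\|D^2y\|\le C/\bar\omega$. Let $P=\chi(\omega/Q)D\Pi$, evaluated at that argument, so that $0\preceq P\preceq I$. Then $D_xy=I-P\,DA$ has norm at most $1+C/M$.

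Lemma 3 gives $\|Da_i\|\le C\mu/\bar\omega$ and $\|D^2a_i\|\le C\mu/\bar\omega^2$. Choose $c_0$ so that $\|F_iDa_i\|\le1/12$. Differentiating $a_iF_i=y_i+\psi$ gives
$$a_iDF_i=Dy_i+D\psi-F_iDa_i,\tag{4}$$
$$\|D^2F_i\|\le\|D^2y_i\|+\|D^2\psi\|+2\|Da_i\|\|DF_i\|+|F_i|\|D^2a_i\|.$$
Together with $\|\nabla_w\psi\|/a_i\le1/\mu$, these prove (i).

For (ii), put $\xi_i'=\xi_i/a_i$. By (4),
$$\|\nabla_{w^i}F_i\|\ge\|\nabla_w\psi\|/a_i-1/12.\tag{5}$$
Since $a_i\le1+\|\nabla_w\psi\|$, it follows that $\frac{11}{12}\|\xi\|\le\|\xi'\|+\|D_wF^\top\xi\|$. Next, $\xi'=D_xF^\top\xi+DA^\top P\xi'$, and Lemma 5 gives $\|D_zF^\top\xi\|\ge\|P\xi'\|$. So $\|\xi'\|\le\|D_xF^\top\xi\|+2\|D_zF^\top\xi\|$, which proves (ii).

In case (iii), Lemma 3(ii) gives $a_i\ge\sqrt{1+\mu^2/25}$ and $\|\nabla_w\psi\|/a_i\ge1/6$. The first claim follows for large $M$, and the second follows from (5). ∎

**Composing the Levels.** Let $L\le M$ and $\delta_j=Q^{-2j}$. Build $F^{(1)},\dots,F^{(L)}$ from a single $\psi$ and from independent copies $A_1,\dots,A_L$ of $A$, all independent of $\psi$. The variable is
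$$\theta=\big(X_0,(z_1,w_1),\dots,(z_L,w_L)\big),\qquad X_0\in\mathbb R^2.$$
Each of these blocks has at most $4p$ coordinates. Define
$$X_j=\delta_jF^{(j)}\big((X_{j-1},z_j,w_j,\omega)/\delta_j\big),\qquad X=X_L,\qquad Y(\theta)=\big(\delta_j\,b(w_j^i/\delta_j)\big)_{j\le L,\,i\le2}.$$
The entries of $Y$ depend on disjoint variables, so $DY$ and the Hessian of $\|Y\|^2$ have norm at most $C$. For large $M$, (3) gives
$$\|X_j\|\le2KQ\delta_j\quad\Longrightarrow\quad\|X_{j-1}\|\le Q^2\delta_j=\delta_{j-1}.\tag{6}$$

**Lemma 7.** *Wherever $\|X\|\le K\omega$ and $\|Y\|\le K\omega$, we have*
$$\|\partial_\omega X\|\le C,\qquad\|DX\|\le C_K,\qquad\|D^2X\|\le C_K/\omega,$$
*and $\|T_{8p}(D_\theta X^\top\xi)\|\ge c\|\xi\|$ for all $\xi\in\mathbb R^2$.*

*Proof.* Let $J\le L$ be the last level with $\omega<2Q\delta_J$. If there is none, then $X=X_0$ to all orders and the claims are immediate. Otherwise $X=X_J$ to all orders, and Lemma 6(i) and (ii) apply at level $J$.

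For $1\le j<J$ we have $K\omega<\delta_j$. This gives $\omega<\delta_j$ and $b(w_j^i/\delta_j)<1$. Also $\|X_j\|\le\delta_j$ by (6). So all of Lemma 6 applies at these levels. Only level $J$ depends on $\omega$, which gives the first bound.

For $j<J$, the chain rule gives
$$\|DX_j\|\le(1-\mu^2/100)\|DX_{j-1}\|+C/\mu.$$
Hence $\|DX_j\|\le C_K$ for $j<J$, and Lemma 6(i) extends this to $j=J$. Differentiating again,
$$\|D^2X_j\|\le\|D_xF^{(j)}\|\,\|D^2X_{j-1}\|+C_K/\max\{\delta_j,\omega\}.$$
The multiplier is at most 1 for $j<J$ and at most 2 for $j=J$. Since $\sum_{j<J}1/\delta_j\le2/\omega$, the third bound follows.

Finally, write $F=F^{(J)}$. The $z_J$ and $w_J$ components of $D_\theta X^\top\xi$ are $D_zF^\top\xi$ and $D_wF^\top\xi$. By Lemma 6(iii), its $w_{J-1}$ component has norm at least $\|D_xF^\top\xi\|/12$. If $J=1$, we use instead its $X_0$ component, which is $D_xF^\top\xi$. These components occupy at most $8p$ coordinates, so Lemma 6(ii) completes the proof. ∎

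**The Objective.** We let each point determine its own resolution, through the equation
$$\mathcal E(\theta,\omega):=K^2\omega^2-\|X(\theta,\omega)\|^2-\|Y(\theta)\|^2-\delta_L^2=0.\tag{7}$$

**Lemma 8.** *For a large enough absolute constant $K$, equation (7) has a unique positive solution $\omega(\theta)$, and this solution is smooth. There are absolute constants $\alpha_0,\beta_0>0$ such that*
$$f(\theta)=\tfrac12\|X(\theta,\omega(\theta))\|^2$$
*has a $\beta_0$-Lipschitz gradient and is $(8p,\alpha_0)$-CPL. It vanishes at a 2-sparse point, and $f(0)\le1/2$.*

*Proof.* The function $\mathcal E$ is negative for small $\omega$. It is positive for large $\omega$, where $X=X_0$. Lemma 7 applies at every root, so there $\partial_\omega\mathcal E\ge2K^2\omega-CK\omega\ge K^2\omega$ for large $K$. The root is therefore unique, and it is smooth by the implicit function theorem.

At the root, $\|D\mathcal E\|\le C_K\omega$ and $\|D^2\mathcal E\|\le C_K$. Implicit differentiation gives $\|\nabla\omega\|\le C_K$ and $\|\nabla^2\omega\|\le C_K/\omega$. Since
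$$2f=K^2\omega^2-\|Y\|^2-\delta_L^2,\tag{8}$$
we obtain $\|\nabla^2f\|\le C_K$.

Next, $\nabla f=D_\theta X^\top X+\langle X,\partial_\omega X\rangle\nabla\omega$, while (8) gives $K^2\omega\nabla\omega=\nabla f+DY^\top Y$. Therefore
$$(1-\nu)\nabla f=D_\theta X^\top X+\nu\,DY^\top Y,\qquad\text{where }\nu=\frac{\langle X,\partial_\omega X\rangle}{K^2\omega}.$$
Using $\|X\|,\|Y\|\le K\omega$, we get $|\nu|\le C/K$ and $\|\nu\,DY^\top Y\|\le C\|X\|/K$. The constant $c$ in Lemma 7 does not depend on $K$. We can thus fix $K$ so large that $\|T_{8p}(\nabla f)\|\ge c\|X\|/3$. As $f^*\ge0$, this proves CPL.

Now set every $z_j$ and $w_j$ to zero. Then $Y$ is fixed, and we choose $\omega$ with $K^2\omega^2=\|Y\|^2+\delta_L^2$. At each level, $x\mapsto y$ is the identity plus a bounded continuous map, so it is onto by Brouwer's theorem. The map $y\mapsto F$ is an affine bijection. Hence some $X_0$ gives $X=0$. This point solves (7) and is a 2-sparse zero of $f$.

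Finally, at $\theta=0$, (3) gives $\|X\|\le5Q\sum_{j\ge1}\delta_j\le1$. ∎

We can now prove the rate lower bound.

*Proof of Theorem 2(b).* Put $\hat X_j(\theta)=X_j(\theta,\delta_L)$, which equals $X_j(\theta,\omega)$ for every $\omega\le\delta_j$. Call $\theta$ *$t$-quiet* if, at every level $j$,

- both vectors $w_j^i/\delta_j$ lie in $U_t$, and
- $\hat X_{j-1}/(Q\delta_j)$ lies in the set $V_t$ belonging to $A_j$.

The $t$-quiet points form an open set, on which $Y=0$.

*Accurate quiet points have many nonzeros.* Suppose that $\theta$ is $t$-quiet and $f(\theta)\le\delta_L^2/2$. Then $\omega(\theta)\le\delta_L$ by (8), and $\|X_j\|\le\delta_j$ for all $j$ by (6). So (3) gives $\|y\|\le C\ell_d$ at every level. If some level had $\|z_j\|_0\le p/4$, then Lemmas 4(ii) and 5, together with the fact that $\Pi$ is 1-Lipschitz, would give
$$\|y\|\ge QM^{-13}-C=M\ell_d-C.$$
This is impossible for large $M$. Thus, for quiet points,
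$$\|\theta\|_0\le Lp/4\quad\Longrightarrow\quad f(\theta)>\delta_L^2/2.\tag{9}$$

*The algorithm sees only quiet points.* Let $M\ge T+2$. Count the origin as a first query and the output as a last query. The *data of index $t$* are $\vartheta_t$ and the variables $\gamma_t$ of all levels.

The map $A_j$ matters only when $\omega<2Q\delta_j\le\delta_{j-1}$, and it is then evaluated at $\hat X_{j-1}/(Q\delta_j)$. By Lemmas 3(iii) and 4(iii), near a $t$-quiet point we can compute $X(\cdot,\omega)$ for every $\omega$ from the data of index at most $t$. By (7), the same holds for $f$.

Simulate the algorithm by answering query $t$ with this computation, and with zero if it is undefined. The $t$-th simulated query is independent of the data of index at least $t$. Moreover, $\hat X_{j-1}$ depends only on that query, on $\psi$, and on $A_1,\dots,A_{j-1}$. It is therefore independent of the variables $\gamma_t,\dots,\gamma_M$ of level $j$. By the same two lemmas, query $t$ fails to be $t$-quiet with probability at most $CL/M^3$.

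Since $L\le M$, a union bound shows that all queries are quiet with probability at least $1-C/M\ge1/2$. On this event the simulation is the true run. By averaging, we can fix the data so that the event has probability at least $1/2$ over the algorithm's own randomness. Provided $k\le Lp/4$, (9) then gives $\Delta>0$, and on this event the output satisfies
$$f(\theta)-f^*>\delta_L^2/2\ge Q^{-4L}\Delta.$$

*Choice of parameters.* Let $\kappa_0=\beta_0/\alpha_0$, $p=4\lfloor\kappa r/(32\kappa_0)\rfloor$ and $L=\lceil4k/p\rceil$. Since $\|T_r(g)\|^2\ge\min\{1,r/(8p)\}\|T_{8p}(g)\|^2$, the function $f$ is $(r,\beta_0/\kappa)$-CPL whenever $\kappa\ge\kappa_0$. A multiple of $f$ thus lies in $\mathcal F$.

For large $C_0$ we have $L\le Ck/(\kappa r)\le CT$. Let $M$ be the least power of two that exceeds $T+2$, $L$, and the absolute thresholds required above. Then $M\le CT$, so $Mq\le T^C$. The hypothesis $\kappa r\ge T^{C_0}$ ensures $p\ge Mq$. Finally, $Q^{-4L}\ge T^{-C_0k/(\kappa r)}$ for large $C_0$. ∎

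### B.4 Deferred Proofs

**Proof of Lemma 3.** Split $w$ into blocks $w_1,\dots,w_M\in\mathbb R^q$, and let each $\vartheta_t$ be uniform on $[0,2\pi]^q$. Define
$$v_t=\frac1{M^2\sqrt q}\sum_{i=1}^q\sin(M^2w_{t,i}+\vartheta_{t,i}),\qquad s_t=\frac1q\sum_{i=1}^q\cos(2M^2w_{t,i}+2\vartheta_{t,i}).$$
Then $\|\nabla v_t\|^2=(1+s_t)/2$. The derivatives of $v_t$ of orders 2 and 3, and those of $s_t$ of orders 1 to 3, have norm at most $8M^6/\sqrt q\le1/(M\ell_d^3)$. Set
$$b=1-\chi(2v_M)\chi(8s_M),\qquad U_t=\{w:\ |v_u|<1/2\text{ and }|s_u|<1/8\text{ for all }u\ge t\}.$$
The derivative bounds on $b$ follow, and $b=0$ on $U_t$. For fixed $w$, we have $\mathbb Ev_u^2=1/(2M^4)$ and $\mathbb Es_u^2=1/(2q)$. Chebyshev's inequality and a union bound give the probability in (iii).

*Construction.* Put $\varphi_0=\varphi$, and for $i\ge1$ put
$$\varphi_i(t)=\int_0^t\big[\chi(s/(2\ell_i))-\chi(s/\ell_{i-1})\big]\,ds.$$
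Each $\varphi_i$ is non-decreasing, with $|\varphi_i|\le4\ell_i$. For $i\ge1$, it vanishes on $|t|\le\ell_{i-1}$ and has slope 1 on $2\ell_{i-1}\le|t|\le2\ell_i$.

Consider a randomized binary search started at the interval $(0,M]$. An interval $I$ of length $2^i$ has *height* $i$. Write $m$ for its midpoint and $u$ for its right endpoint. If $i\ge1$, the search collects the reward
$$R_I=\varphi_i(v_m)+\varphi_i(v_u)+(1-\chi(8s_m))\,\ell_i\,\varphi(v_m/\ell_i).$$
It then moves to the left half with probability $\pi_I=\chi(v_m/\ell_i)\chi(4s_m)$, and otherwise to the right half. At height 0 it collects $R_I=\varphi_0(v_u)$ and stops. Let $\psi_i(w)$ be the expected reward at height $i$, where the expectation is over the search only. Define
$$\psi(w,\omega)=\sum_{i=0}^d\chi(\omega/\ell_i)\,\psi_i(w).$$

*Proof of (i).* At height $i$ we have $|R_I|\le12\ell_i$. For $e\le3$, we also have $\|D^eR_I\|\le C\ell_i^{1-e}$ and $\|D^e\pi_I\|\le C\ell_i^{-e}$.

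Fix $i$. For an interval $I$ of height $j\ge i$, let $\Psi_I$ be the expected reward at height $i$ when the search starts from $I$. Let $\Lambda_j$ be the supremum of $\ell_i^{e-1}\|D^e\Psi_I\|$ over all such $I$, all $w$, and $0\le e\le3$. For $j>i$, the Leibniz rule applied to $\Psi_I=\pi_I\Psi_{\rm left}+(1-\pi_I)\Psi_{\rm right}$ gives
$$\Lambda_j\le(1+C\ell_i/\ell_j)\,\Lambda_{j-1}.$$
The product of these factors is bounded and $\Lambda_i\le C$. Hence $\|D^e\psi_i\|\le C\ell_i^{1-e}$.

The $i$-th term of $\psi$ obeys the same bounds, and it vanishes unless $\ell_i\ge\bar\omega/2$. At most one term has a nonzero $\omega$-derivative. Summing over $i$ proves (i).

*Proof of (ii).* Here $\psi=\sum_i\psi_i$. Regard it as a function of the variables $v_t$ and $s_t$. Every reward is non-decreasing in every $v_t$. Call an interval of height $i\ge1$

- *left-decided* if $|v_m|\le\ell_i$ and $|s_m|\le1/4$, in which case $\pi_I=1$ and $\partial\pi_I/\partial v_m=0$;
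- *right-decided* if $|v_m|\ge2\ell_i$ or $|s_m|\ge1/2$, in which case $\pi_I=0$.

Follow the search for as long as its intervals are decided.

Suppose first that it meets an undecided interval $I$, of height $i$. Then $|v_m|<2\ell_i$ and $|s_m|<1/2$, and either $|v_m|>\ell_i$ or $|s_m|>1/4$. In both cases $\partial R_I/\partial v_m\ge1$. The only transition probability that involves $v_m$ is $\pi_I$. Its contribution to $\partial\psi/\partial v_m$ has magnitude at most
$$\frac{\|\chi'\|_\infty}{\ell_i}\cdot24\sum_{j<i}\ell_j\le\frac{24\|\chi'\|_\infty}{B-1}\le\frac12.$$
Since $I$ is reached with probability 1, we get $\partial\psi/\partial v_m\ge1/2$.

Suppose instead that the search ends, with probability 1, at some interval $(u-1,u]$. If $u=M$, then $b<1$ gives $|v_M|<1$ and $|s_M|<1/4$, so $\partial\psi/\partial v_M\ge1$. If $u<M$, then $u$ was the midpoint of a left-decided interval of some height $i$, and was the right endpoint of all later intervals. The rewards therefore include $\varphi_0(v_u),\dots,\varphi_i(v_u)$. Since $|v_u|\le\ell_i$, one of these has slope 1, and again $\partial\psi/\partial v_u\ge1$.

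In every case, some index $t$ has $\partial\psi/\partial v_t\ge1/2$ and $|s_t|\le1/2$, and hence $\|\nabla v_t\|\ge1/2$. The variable $s_t$ occurs in at most one interval, so $|\partial\psi/\partial s_t|\le C\ell_d$. Thus $\|\nabla_{w_t}\psi\|\ge1/4-C/M\ge1/5$.

*Proof of (iii).* On $U_t$, every interval with midpoint at least $t$ is left-decided. The search therefore ends at a right endpoint $u\le t$. At positive heights, all reward terms involving an index at least $t$ vanish. So $\psi$ is unchanged on $U_t$ if we replace $v_u$ and $s_u$ by zero for all $u>t$. ∎

**Proof of Lemma 4.** Let $\rho=M^{-3}$ and $\gamma_0=0$, and let $\gamma_1,\dots,\gamma_M$ be uniform on $[0,1]$. Define a smooth function $\Gamma$ by $\Gamma=0$ on $(-\infty,0]$, $\Gamma=\gamma_M$ on $[1,\infty)$, and
$$\Gamma(x_1)=\gamma_t+\chi(Mx_1-t+2)(\gamma_{t-1}-\gamma_t)\qquad\text{for }\tfrac{t-1}M\le x_1\le\tfrac tM.$$
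Set
$$s=\frac{x_2-\Gamma(x_1)}\rho,\qquad E(x)=(-1,0)+\chi(s)\,(2,-s),\qquad A(x)=x+M^{-9}E(x),$$
and let $V_t=\{x_1<t/M\}\cup\{|s|>2\}$. We have $\|E\|\le3$, $\|DE\|\le CM^4$ and $\|D^2E\|\le CM^8$, which gives (i).

For $x_1<t/M$, the field $E$ depends only on $\gamma_1,\dots,\gamma_t$. On the rest of $V_t$ it equals $(-1,0)$. For fixed $x_1\ge t/M$, the value $\Gamma(x_1)$ is a fixed convex combination of at most two of $\gamma_t,\dots,\gamma_M$. Its density is at most 2, so $\Pr[|s|\le2]\le8\rho$. This proves (iii).

For (ii), let $x\in V_t$. The claim is clear if $\|x\|\ge5$. Otherwise $\Pi(A(x))=\lambda A(x)$ for some $\lambda\in[1/3,1]$, and
$$x-\Pi(A(x))=(1-\lambda)x-\lambda M^{-9}E(x).$$
If $\|x\|\le3/2$, then $\lambda=1$ and it suffices to bound $\|E\|$ from below. For $|s|\le1$ we have $E_1=1$. For $|s|>1$ we have $\|E\|^2\ge(2\chi(s)-1)^2+\chi(s)^2\ge1/5$.

If $3/2<\|x\|<5$, we show that $E$ is at distance at least $\rho/5$ from the ray $\mathbb R_+x$. The residual is then at least $M^{-12}/15\ge M^{-13}$. There are three cases.

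- If $x_1\ge0$, then $|s|>2$, since otherwise $x_1<1$ and $|x_2|\le1+2\rho$ would force $\|x\|\le3/2$. So $E=(-1,0)$, and the distance is 1.
- If $x_1<0$ and $|s|\le1$, then $x_2=\rho s$ and $E=(1,-s)$. So $\langle E,x\rangle<0$, and the distance is at least 1.
- If $x_1<0$ and $|s|>1$, then $x_2=\rho s$, and $|x_1|>1$ wherever $\chi(s)\ne0$. Hence
$$|E_1x_2-E_2x_1|=|s|\big(\rho+\chi(s)(|x_1|-2\rho)\big)\ge\rho,$$
and the distance is at least $\rho/\|x\|\ge\rho/5$. ∎

**Proof of Lemma 5.** Let $\Sigma_j(z)$ be the sum of the $j$ largest entries of $z$, ordered by value, and put
$$\tau_*=\frac2{\sqrt p}\Sigma_{3p/4}-\frac2{\sqrt p}\Sigma_{p/4}.$$
This function vanishes on $(p/4)$-sparse vectors, whose middle $p/2$ order statistics are zero. For the unit vector $u=\mathbf 1/\sqrt p$, it satisfies $\tau_*(z+tu)=\tau_*(z)+t$.

Both terms of $\tau_*$ are convex and 2-Lipschitz, and each has constant slope along $u$. For $i\ge0$, replace each term by its Moreau envelope with parameter $2^i$. Then convolve with a smooth probability density supported in the ball of radius $2^i$. These operations preserve the Lipschitz bound and the slope along $u$. The resulting difference $\tau_i$ is smooth and satisfies
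$$|\tau_i-\tau_*|\le C2^i,\qquad\|\nabla\tau_i\|\le4,\qquad\|\nabla^2\tau_i\|\le C2^{-i},\qquad\langle\nabla\tau_i,u\rangle=1.$$
Set $\tau=\tau_0$ for $\omega\le1$, and
$$\tau=\tau_{i+1}+\chi(2^{-i}\omega)(\tau_i-\tau_{i+1})\qquad\text{for }2^i\le\omega\le2^{i+1}.$$
The pieces join smoothly, and $\langle\nabla_z\tau,u\rangle=1$ throughout. The remaining bounds follow from the estimates on $\tau_i$ and the product rule. ∎
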